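# Conditions for the Sufficiency of Stationary Policies under the Criteria of Blackwell and Veinott

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a policy that is optimal in a sensitive sense can be replaced by a stationary one. The models have countably many states, finitely many actions and bounded incomes, and no recurrence is assumed. Suppose that a policy meets Blackwell's 1-optimality criterion or Veinott's average overtaking criterion with error $O(\omega(T))$ at horizon $T$, where $\omega$ is nonincreasing. If $\int^\infty\omega(T)\,dT/T$ converges, then some stationary policy has asymptotically the same average returns from every state. If the integral diverges and $T\omega(T)$ is nondecreasing, this can fail even for randomized stationary policies. We also find the exact price of stationarity. If a $p$-discount optimal policy exists, $p>0$, then some stationary policy reproduces its normalized discounted return to within $O((\log\log T/\log T)^{2p+2})$, where $T=1/(1-\beta)$. For nonrandomized stationary policies this order cannot be improved.

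*Key words and phrases.* Dynamic programming, stationary policies, sensitive discount optimality, average overtaking optimality, average gain, integral test.

## 1. Introduction

We work in the model of Flynn (1976). The state space $S$ is countable and the action space $A$ is finite. Action $a$ in state $s$ yields an income $i(s,a)$, scaled so that $|i|\le1$, and leads to $s'$ with probability $q(s'\mid s,a)$. Write $P_au(s)=\sum_{s'}q(s'\mid s,a)u(s')$, and let $s_n,a_n$ be the state and action on day $n$. A *policy* may randomize and may use the whole history. A *stationary* policy is a map $f:S\to A$. A *randomized stationary* policy draws its action from a distribution determined by the current state.

Let $r_n(s,\pi)$ be the expected income on day $n$ under $\pi$ when $s_1=s$, and put
$$V^N(s,\pi)=\sum_{n=1}^N r_n(s,\pi),\qquad V_\beta(s,\pi)=\sum_{n=1}^\infty\beta^{n-1}r_n(s,\pi).$$
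Throughout, the discount factor $\beta\in[0,1)$ and the *horizon* $T\ge1$ are linked by $T=1/(1-\beta)$. The normalized return is $v_T(s,\pi)=V_\beta(s,\pi)/T$.

**Definition 1.** For real $p$, a policy $\pi_*$ is *$p$-discount optimal* if
$$\liminf_{T\to\infty}T^p\,\big(V_\beta(s,\pi_*)-V_\beta(s,\pi)\big)\ge0$$
for all $s$ and $\pi$. It is *average overtaking optimal* if, for all $s$ and $\pi$,
$$\liminf_{N}N^{-1}\sum_{n=1}^N\big(V^n(s,\pi_*)-V^n(s,\pi)\big)\ge0 .$$

These criteria come from Blackwell (1962) and Veinott (1966, 1969). As in Flynn's paper, *1-optimal* means 0-discount optimal. We need versions that record the size of the error. A *gauge* is a nonincreasing function $\omega:[1,\infty)\to(0,1]$.

**Definition 2.** A policy $\pi_*$ is *discount optimal to within $\omega$* if for every $s$ and every policy $\pi$ there is a finite $C=C(s,\pi)$ with
$$V_\beta(s,\pi)-V_\beta(s,\pi_*)\le C\omega(T),\qquad T\ge1 .$$
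It is *average overtaking optimal to within $\omega$* if, with the same quantifiers,
$$N^{-1}\sum_{n=1}^N\big(V^n(s,\pi)-V^n(s,\pi_*)\big)\le C\omega(N),\qquad N\ge1 .$$

**Definition 3.** A policy $f$ *matches* $\pi_*$ if $(V^N(s,f)-V^N(s,\pi_*))/N\to0$ for every $s$.

Matching does not require the averages of either policy to converge.

For total return criteria, the existence of an optimal policy implies the existence of a stationary optimal one. See Strauch (1966), Blackwell (1970) and van der Wal (1984). For average gain this principle is false (Fisher and Ross (1968)), and randomized stationary policies need not even be nearly optimal (Ross (1971)). Existence theorems for undiscounted problems have therefore relied on recurrence or on bounds for relative values. Examples are Ross (1968), Dekker and Hordijk (1988), Sennott (1989), and Xia, Guo and Cao (2020). Mayr and Munday (2023) dispense with such conditions and determine the memory that good policies need, but their objectives are probabilities of sample path events.

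The closest earlier result known to us occurs in the proof of Corollary 3 of Flynn (1976). If one policy is exactly optimal for all $\beta$ near 1, then Strauch's argument gives a stationary policy with the same expected income on every day. So the principle holds for the most selective of the discount criteria and fails for average gain. We ask what happens in between.

**Question A.** For which gauges $\omega$ is every policy that is optimal to within $\omega$ matched by a stationary policy? Is 1-optimality, or average overtaking optimality, enough?

**Question B.** If a $p$-discount optimal policy exists, how much is lost by insisting on a stationary policy?

**Remark 1.** We use three classical facts. First, summation by parts gives
$$V_\beta(s,\pi)=T^{-2}\sum_{N\ge1}\beta^{N-1}\sum_{n=1}^NV^n(s,\pi).\tag{1}$$
Second, termwise differentiation gives
$$|v_T(s,\pi)-v_{T'}(s,\pi)|\le2\,|\log(T/T')|.\tag{2}$$
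Third, for a bounded sequence the lower limit of the Cesàro means is at most that of the Abel means. If the Abel means converge, the Cesàro means converge to the same limit, by the Hardy–Littlewood theorem. See Bishop, Feinberg and Zhang (2014) for both statements.

## 2. Outline and discussion

Section 3 answers Question A with an integral test (Theorem 1). An error of order $(\log T)^{-1-\delta}$, $\delta>0$, always permits a stationary match, while an error of order $1/\log T$ need not. In particular, 1-optimality and average overtaking optimality together are not enough, but $p$-discount optimality is enough for every $p>0$.

Section 4 answers Question B for $p>0$ (Theorem 2). The worst-case loss of nonrandomized stationary policies, in normalized return, has the exact order
$$\eta_p(T)=\left(\frac{\log\log T}{\log T}\right)^{2p+2}.$$
Thus each further power of $T$ in the hypothesis gains about two powers of $\log T$ in the conclusion. Even a policy that is $p$-discount optimal for all $p$ does not guarantee a stationary 1-optimal policy (Theorem 3). The examples are collected in Section 5, and the lemmas are proved in Section 6.

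Both positive results use one construction. We add up the losses incurred at many horizons, which gives a nonnegative cost depending on the date. The best response to that cost also depends on the date. We then let the controller set the calendar to any date $t$, at a price $\varphi(t)$. The date chosen depends only on the state, so the resulting policy is stationary. A drift inequality shows that the chosen date seldom runs far ahead of the true one. This proves the sufficiency half of the integral test. The sharp rate needs analytic continuation in $T$ as well.

Some ingredients are borrowed. Passing to the actions that a good policy can use is familiar from Strauch (1966) and, in games, from Flesch, Thuijsman and Vrieze (1998). A controller who resets the calendar to day 1 every morning is the naive planner of Strotz (1956). The income pattern in Example 1 is that of Flynn (1976, Lemma 5).

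The letter $C$ denotes finite constants, which may depend on the model, the gauge and the initial state. They never depend on horizons, thresholds or running indices.

## 3. Question A

**Theorem 1.** *Let $\omega$ be a gauge.*

(a) *Suppose that*
$$\int_1^\infty\omega(T)\,\frac{dT}{T}<\infty .\tag{3}$$
*If $\pi_*$ is discount optimal to within $\omega$, or average overtaking optimal to within $\omega$, then some stationary policy matches $\pi_*$.*

(b) *Suppose that (3) fails and that $T\omega(T)$ is nondecreasing. Then there is a two-action model with a nonrandomized policy $\pi_*$ that is optimal to within $\omega$ in both senses, and in which*
$$\lim_NV^N(s,\pi_*)/N=0,\qquad\liminf_NV^N(s,f)/N\le-2^{-20}$$
*for every state $s$ and every randomized stationary $f$.*

Following Flynn, call $\pi'$ *$\varepsilon$-average optimal* if $\liminf_N(V^N(s,\pi')-V^N(s,\pi))/N\ge-\varepsilon$ for all $s$ and $\pi$. Call it *average optimal* if this holds with $\varepsilon=0$.

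**Corollary 1.** *Suppose that some policy satisfies the hypotheses of Theorem 1(a), as any $p$-discount optimal policy with $p>0$ does. If an $\varepsilon$-average optimal policy exists for every $\varepsilon>0$, then a stationary average optimal policy exists.*

**Corollary 2.** *A policy can be both 1-optimal and average overtaking optimal without being matched by any randomized stationary policy.*

Part (b) is Example 1, and Corollary 2 is its case $\omega(T)=1/(1+\log T)$. For part (a), we first turn the pairwise comparisons of Definition 2 into a sum of nonnegative losses.

**Lemma 1.** *Let $\pi_*$ be discount optimal to within a gauge $\omega$. There are nonempty sets $A(s)\subset A$ and functions $U_\beta$ on $S$, with $|U_\beta|\le T$, such that:*

(i) *under $\pi_*$, from any initial state, $a_n\in A(s_n)$ almost surely for all $n$;*

(ii) $0\le U_\beta(s)-V_\beta(s,\pi_*)\le C(s)\,\omega(T)$ *for all $T\ge1$;*

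(iii) $\Delta_\beta(s,a):=U_\beta(s)-i(s,a)-\beta P_aU_\beta(s)\ge0$ *for $a\in A(s)$.*

Call a policy *admissible* if it has property (i). For an admissible $\pi$, telescoping gives
$$U_\beta(s)-V_\beta(s,\pi)=E\sum_{n\ge1}\beta^{n-1}\Delta_\beta(s_n,a_n).\tag{4}$$

**The construction.** Choose horizons $T_k\ge2$, with discount factors $\beta_k$, and weights $w_k>0$ such that
$$\sum_kw_k\,\omega(T_k)<\infty .\tag{5}$$
Choose also a number $\gamma\ge1$ and a function $\varphi$ on $[1,\infty)$ such that
$$\varphi(1)=1,\qquad\varphi(t)/t\ \text{ is nondecreasing},\qquad\varphi(t)/t^\gamma\ \text{ is nonincreasing}.\tag{6}$$
For each *date* $t=1,2,\dots$ and $a\in A(s)$ define the cost
$$c_t(s,a)=\sum_kw_k\,\beta_k^{\,t-1}\Delta_{\beta_k}(s,a)\in[0,\infty].$$

Let $J_t(s)$ be the increasing limit, as $N\to\infty$, of the least expected value of $\sum_{n=1}^Nc_{t+n-1}(s_n,a_n)$ over admissible policies started at $s$. By (4), (5) and Lemma 1(ii), $J_1(s)<\infty$ for every $s$. Since $A$ is finite, monotone convergence in the finite horizon recursion gives
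$$J_t(s)=\min_{a\in A(s)}\{c_t(s,a)+P_aJ_{t+1}(s)\}.\tag{7}$$
Let $g(t,s)$ attain this minimum. *Plan $t$* is the policy that uses $g(t,\cdot)$ on its first day, $g(t+1,\cdot)$ on its second, and so on. Iterating (7) shows that its expected total cost from $s$, with dates $t,t+1,\dots$, is at most $J_t(s)$.

Now put
$$\Phi(s)=\min_{t=1,2,\dots}\{\varphi(t)+J_t(s)\}.$$
The minimum is finite, and it is attained because $\varphi(t)\to\infty$. Let $\tau(s)$ attain it. Our stationary policy is
$$f(s)=g(\tau(s),s).$$

We compare $f$ with $\pi_*$ through a family of intermediate policies. Fix the initial state $s$ and a threshold $H\ge\tau(s)$. Let $\sigma=\sigma_H\in\{2,3,\dots,\infty\}$ be the first day $n$ on which $\tau(s_n)>H$. The policy $f_H$ follows $f$ before day $\sigma$, and from day $\sigma$ on it follows plan $\tau(s_{\sigma-1})+1$. In other words, it refuses the first change of date beyond $H$ and keeps its current plan forever. We set $\beta^\infty=0$.

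**Lemma 2.** *For all $T\ge2$ and $H\ge\tau(s)$,*
$$|v_T(s,f)-v_T(s,f_H)|\le2E\beta^{\sigma_H-1}\le C\,\varphi(T)/\varphi(H).\tag{8}$$
*If $T=T_k$, then also*
$$|v_T(s,f_H)-v_T(s,\pi_*)|\le\frac CT\left(\frac{\varphi(T)\,e^{2H/T}}{w_k}+\omega(T)\right).\tag{9}$$

**Proof of Theorem 1(a).** If $\pi_*$ is average overtaking optimal to within $\omega$, then by (1) it is discount optimal to within
$$\tilde\omega(T)=T^{-2}\sum_{N\ge1}N\beta^{N-1}\omega(N).\tag{10}$$
Here $\tilde\omega(T)=E\,\omega(G+G'-1)$, where $G,G'$ are independent geometric variables on $\{1,2,\dots\}$ with mean $T$. These increase stochastically with $T$, so $\tilde\omega$ is a gauge. Moreover,
$$\int_1^\infty\tilde\omega(T)\frac{dT}T=\sum_NN\omega(N)\int_0^1(1-\beta)\beta^{N-1}d\beta=\sum_N\frac{\omega(N)}{N+1}<\infty .$$
It therefore suffices to treat discount optimality.

By (3), $\sum_j\omega(2^j)<\infty$. Choose positive integers $\nu_j\to\infty$ with $\sum_j\nu_j^2\,\omega(2^j)<\infty$. Let the $T_k$ be the numbers
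$$2^{\,j+l/\nu_j},\qquad j\ge1,\quad0\le l<\nu_j,\tag{11}$$
in increasing order, and give weight $\nu_j$ to those in $[2^j,2^{j+1})$. Then (5) holds, $w_k\to\infty$, and $T_{k+1}/T_k\to1$. Take $\varphi(t)=t$, and let $f$ be the resulting stationary policy.

Fix $s$ and $M\ge1$, and apply Lemma 2 with $T=T_k$ and $H=MT_k$. For large $k$,
$$|v_{T_k}(s,f)-v_{T_k}(s,\pi_*)|\le C\left(\frac1M+\frac{e^{2M}}{w_k}+\frac1{T_k}\right).$$
Letting $k\to\infty$ and then $M\to\infty$ shows that the left side tends to 0. By (2), $v_T(s,f)-v_T(s,\pi_*)\to0$ as $T\to\infty$ through all real values. The Hardy–Littlewood theorem, applied to $r_n(s,f)-r_n(s,\pi_*)$, shows that $f$ matches $\pi_*$. ∎

**Proof of Corollary 1.** A gauge satisfying (3) tends to 0. Applying this to $\omega$ or $\tilde\omega$, we see that $\pi_*$ is 1-optimal. Corollary 2 of Flynn (1976) states that a 1-optimal policy is average optimal whenever $\varepsilon$-average optimal policies exist for all $\varepsilon>0$. Any policy that matches an average optimal policy is itself average optimal. ∎

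## 4. Question B

**Theorem 2.** *Let $p>0$.*

(a) *If $\pi_*$ is $p$-discount optimal, or merely discount optimal to within $T^{-p}$, then there is a stationary $f$ such that, for every $s$,*
$$v_T(s,\pi_*)-v_T(s,f)=O(\eta_p(T)),\qquad T\to\infty .$$

(b) *There is a two-action model with a $p$-discount optimal policy $\pi_*$, a state $s_0$ and a constant $c>0$ such that every nonrandomized stationary $f$ satisfies*
$$\limsup_{T\to\infty}\frac{v_T(s_0,\pi_*)-v_T(s_0,f)}{\eta_p(T)}\ge c .$$

**Theorem 3.** *There is a two-action model in which one policy is $p$-discount optimal for every $p$, while no randomized stationary policy is $p$-discount optimal for any $p>-1$.*

Theorems 2(b) and 3 are Examples 2 and 3. For Theorem 2(a) we use the following form of the two-constants theorem.

**Lemma 3.** *Let $0<T\le T_0$ and $0<\theta\le1$. Suppose that $F$ is holomorphic with $|F|\le B$ on $\operatorname{Re}\zeta>T/2$, and that $|F|\le\theta B$ on $[T_0,\infty)$. Then $|F(T)|\le B\,\theta^{\,T/(4T_0)}$.*

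**Proof of Theorem 2(a).** Let $\omega(T)=T^{-p}$ and $\gamma=p+1$, and define
$$L(t)=p\int_1^t\frac{du}{u\log\log(u+e^e)},\qquad\varphi(t)=t^\gamma e^{-L(t)} .$$
Since $0\le tL'(t)\le p$, condition (6) holds. Also
$$\frac{p\log t}{\log\log(t+e^e)}\le L(t)\le p\log t .\tag{12}$$
Use the horizons (11) with $\nu_j=\lceil e^{L(2^j)/4}\rceil$, and the weights $w_k=T_k^{\,p}e^{-L(T_k)/2}$. The sum in (5) is at most $2\sum_je^{-L(2^j)/4}$, which is finite by (12). Let $f$ be the resulting stationary policy. Fix $s$, let $T$ be large, and write $L$ for $L(T)$.

*Step 1: long horizons.* We claim that, for $H\ge T$,
$$|v_{T'}(s,f_H)-v_{T'}(s,\pi_*)|\le Ce^{-L/4}\qquad\text{whenever }T'\ge\max(T,\,8H/L).\tag{13}$$
Let $T_k$ be the first of the horizons (11) that is at least $T'$. By (9), the difference at $T_k$ is at most
$$C\exp\{-L(T_k)/2+2H/T_k\}+CT_k^{-\gamma}\le Ce^{-L/4}.$$
If $2^j\le T'<2^{j+1}$, then $L(2^j)\ge L-p$, and so $\log(T_k/T')\le1/\nu_j\le Ce^{-L/4}$. Now (2) gives (13).

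*Step 2: doubling the threshold.* Let $b$ be the integer with $L^2\le2^b<2L^2$, and put $H_j=2^jT$ for $0\le j\le b$. We have $L(H_j)-L\le p\log(2L^2)/\log\log T$, which is bounded by (12). Hence
$$\varphi(T)/\varphi(H_j)\le C\,2^{-j\gamma}.\tag{14}$$
For $j<b$ put $d_n=r_n(s,f_{H_{j+1}})-r_n(s,f_{H_j})$ and
$$G_j(\zeta)=\zeta^{-1}\sum_{n\ge1}(1-1/\zeta)^{n-1}d_n,\qquad\operatorname{Re}\zeta>1/2 .$$
This function is holomorphic, and for real $\zeta\ge1$ it equals $v_\zeta(s,f_{H_{j+1}})-v_\zeta(s,f_{H_j})$. Both policies agree with $f$ before day $\sigma_{H_j}$, so $|d_n|\le2P(\sigma_{H_j}\le n)$.

Let $\operatorname{Re}\zeta>T/2$, and put $T''=4|\zeta|^2/T\ge T$ and $\beta''=1-1/T''$. Then
$$1-|1-1/\zeta|\ \ge\ \tfrac12\big(1-|1-1/\zeta|^2\big)=\frac{2\operatorname{Re}\zeta-1}{2|\zeta|^2}\ \ge\ \frac1{T''}.$$
Using (8) at the horizon $T''$, and then (6) and (14), we obtain
$$|G_j(\zeta)|\le\frac{2T''}{|\zeta|}\,E(\beta'')^{\sigma_{H_j}-1}\le C\,\frac{|\zeta|}T\,\frac{\varphi(T'')}{\varphi(H_j)}\le C_1\Big(\frac{|\zeta|}T\Big)^{2\gamma+1}2^{-j\gamma}$$
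with a constant $C_1\ge1$.

*Step 3: continuation to the horizon $T$.* Apply Lemma 3 with
$$F(\zeta)=(T/\zeta)^{2\gamma+1}G_j(\zeta),\qquad B=C_12^{-j\gamma},\qquad T_0=T\max(1,\,16\cdot2^j/L).$$
On $[T_0,\infty)$, inequality (13) applies to both $H_j$ and $H_{j+1}$, so $|F|\le Ce^{-L/4}$ there. Since $2^j<L^2$, we may take $\theta=e^{-L/5}$ for all $j<b$ once $T$ is large. Therefore
$$|G_j(T)|\le C_12^{-j\gamma}\left[e^{-L/20}+\exp\Big(-\frac{L^2}{320\cdot2^j}\Big)\right]\le C\,2^{-j\gamma}e^{-L/20}+C\,2^jL^{-2\gamma-2}.$$
The last inequality uses $e^{-y/320}\le Cy^{-\gamma-1}$ for $y>0$. Summing over $j<b$ gives
$$|v_T(s,f_{H_b})-v_T(s,f_{H_0})|\le CL^{-2\gamma}.$$
By (13), $|v_T(s,f_{H_0})-v_T(s,\pi_*)|\le Ce^{-L/4}$. By (8) and (14), $|v_T(s,f)-v_T(s,f_{H_b})|\le CL^{-2\gamma}$. Finally, $L^{-2\gamma}=O(\eta_p(T))$ by (12). ∎

**Remark 2.** Countability of $S$ is used only in Lemma 1. Suppose that $S$ is a standard Borel space, the data are measurable, $A$ is finite, and $\sup_\pi V_\beta(s,\pi)-V_\beta(s,\pi_*)\le C(s)\omega(T)$. Then Lemma 1 holds with $A(s)=A$ and $U_\beta=\sup_\pi V_\beta(\cdot,\pi)$. Taking least minimizers makes $f$ Borel. Under this stronger form of the hypothesis, Theorems 1(a) and 2(a) hold at every state of such a model.

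## 5. Counterexamples

Each model below is an infinite sequence of *blocks*, traversed in order. The actions are 0 and 1, and they differ only at designated *decision states*. Income is zero except on uncontrolled stretches called *detours*, and each occurrence of a detour is a separate copy. An *idle* stretch is a deterministic path with zero income.

If the initial state lies inside a detour, the rest of that detour contributes the same amount under every policy, and it contributes $o(1)$ to $v_T$. We omit this contribution.

**Example 1.** Let $\omega$ be as in Theorem 1(b). Then $T\omega(T)\to\infty$ and $\sum_j\omega(2^j)=\infty$.

The detour $D(m)$ is a path of $4m$ states, paying $-1$ for $m$ days, $+1$ for $2m$ days, and $-1$ for $m$ days. If it is entered after $d$ days, it contributes
$$-\beta^d(1-\beta^m)^2(1-\beta^{2m})\le0\tag{15}$$
to $v_T$. Put $R_N=-\sum_{n\le N}\sum_{l\le n}i(s_l,a_l)$. A completed detour contributes nothing to $R_N$. Thus $R_N=0$ when day $N$ is not in a detour, and $0\le R_N\le\min(m^2,N^2)$ when it is in a copy of $D(m)$.

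*The blocks.* Each block can be traversed in a bounded number of days. Given the earlier blocks, let $m-2$ be the greatest number of days that can be spent in them. Choose a power of two $\Lambda\ge4m+2$ with $\Lambda\omega(\Lambda)\ge m^2$. Put $n_j=2^j\Lambda$, and choose $K$ with $\sum_{j=1}^K\omega(n_j)\ge\Lambda$. Let
$$\mu_j=\omega(n_j)\Big/\sum_{l=1}^K\omega(n_l)\ \le\ \omega(n_j)/\Lambda\ \le\ 1/4 .$$

The block consists of an entrance state and levels $1,\dots,K$. Level $j$ is a sequence of $2^j$ rounds, each beginning with a decision state. Rounds and levels follow one another in order, and level $K$ is followed by the next block. The entrance sends the system to the beginning of any given round of level $j$ with probability $\mu_j2^{-j}$. In a round of level $j$ the actions work as follows.

- Action 0 leads at once through $D(m)$ and then through an idle stretch, so that the round lasts $\Lambda$ days.
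- Action 1 leads, with probability $1-2^{-j}$, through an idle stretch, so that the round lasts $\Lambda$ days. With probability $2^{-j}$ it leads at once through $D(n_j)$, after which the rest of level $j$ is skipped.

Level $j$ lasts at most $5n_j$ days. The numbers $n_j$, taken over all blocks, are distinct powers of two.

*The policy $\pi_*$.* Let $\pi_*$ use action 1 on the day after a visit to an entrance, and action 0 on all other days. Fix the initial state, and let $N$ be so large that the initial block has been left by day $N$.

In any later block, $\pi_*$ meets $D(m)$ only after $\Lambda$ days. If day $N$ is in such a detour, then $R_N\le m^2\le\Lambda\omega(\Lambda)\le N\omega(N)$. A detour $D(n_j)$ is entered with probability $\mu_j2^{-j}\le\omega(n_j)/n_j$, and it is over by day $5n_j$. The two monotonicity assumptions give $\omega(n)\le5\omega(N)$ for $n\ge N/5$. Hence
$$ER_N\le N\omega(N)+N^2\sum_{l:\ 2^l\ge N/5}\omega(2^l)2^{-l}\le51\,N\omega(N).$$
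Since $R_N\ge0$ under every policy, $\pi_*$ is average overtaking optimal to within $\omega$. The function (10) satisfies
$$\tilde\omega(T)\le\omega(T)+T^{-2}\sum_{N\le T}N\omega(N)\le2\omega(T),$$
so $\pi_*$ is also discount optimal to within $\omega$. By (1), $v_T(s,\pi_*)\to0$, and therefore $V^N(s,\pi_*)/N\to0$.

*Stationary policies.* Let $f$ be randomized stationary, and consider any block after the initial one. Let $\xi_j$ be the probability that $f$ gives to action 1, averaged over the rounds of level $j$. Then $D(m)$ is entered after at most $m$ days with probability at least $\sum_j\mu_j(1-\xi_j)$.

With probability $M_j=\mu_1+\dots+\mu_{j-1}$ the system is sent to a level below $j$, and it later reaches the first round of level $j$. Given this, it enters $D(n_j)$ with probability at least $1-e^{-\xi_j}\ge\xi_j/2$. It does so after at most $m+5\sum_{l<j}n_l+n_j\le7n_j$ days. Now
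$$\sum_j\mu_j\big[(1-\xi_j)+M_j\xi_j\big]\ \ge\ \sum_j\mu_jM_j=\tfrac12\Big(1-\sum_j\mu_j^2\Big)\ \ge\ \tfrac38 .$$
So either $\sum_j\mu_j(1-\xi_j)\ge1/8$, or $M_j\xi_j\ge1/4$ for some $j$. In both cases there is an $n\ge m$ such that, with probability at least $1/8$, a copy of $D(n)$ is entered after at most $7n$ days.

At $T=n$ we have $1/4\le\beta^n\le1/2$, and (15) gives
$$v_n(s,f)\le-\tfrac18\cdot4^{-7}\cdot\tfrac18=-2^{-20}.$$
There is such an $n$ in every later block. By Remark 1, $\liminf_NV^N(s,f)/N\le-2^{-20}$. This proves Theorem 1(b). ∎

The remaining examples need a detour whose effect fades quickly at long horizons, and a suitable sequence of scales.

**Lemma 4.** *For each $m\ge1$ there is a detour $D'(m)$, with countably many states, incomes in $[-1,1]$ and almost surely finite duration, whose expected contribution to $v_T$ is $-\beta^de^{-T/m}$ when it is entered after $d$ days.*

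**Lemma 5.** *Let $\gamma>1$. For every sufficiently large integer $m_1$ there are $K\ge2$ and integers $u_1,\dots,u_{K-1}\ge2$ such that the numbers*
$$m_{j+1}=u_j^2m_j,\quad x_j=\log m_j,\quad\varepsilon_j=\Big(\frac{\log x_j}{16\gamma x_j}\Big)^{2\gamma},\quad z_j=m_j^\gamma\,\varepsilon_1\cdots\varepsilon_{j-1}$$
*satisfy $z_je^{-u_j}\le e^{-\sqrt{x_j}}$ for $j<K$, and $z_K\le e^{-\sqrt{x_K}}$.*

**Example 2.** Let $\gamma=p+1$. A block has stages $1,\dots,K$, with parameters from Lemma 5.

Stage $j<K$ begins with a chance state. With probability $\varepsilon_j$ the system moves directly to the decision state of the stage. Otherwise it reaches the same decision state through an idle stretch of $m_{j+1}-m_j-2\ge m_{j+1}/2$ days. There, action 1 leads to stage $j+1$, and action 0 leads through $D'(m_j)$ to the next block. Stage $K$ is $D'(m_K)$, followed by the next block. Note that if stage $j$ begins after at most $m_j$ days and action 1 is used, then stage $j+1$ begins after at most $m_{j+1}$ days.

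Let $s_0$ be the first state of the first block. In each block take $m_1\ge e^2$, and at least four times the last scale of the preceding block. Take it also so large that, under every policy started at $s_0$, the block begins after at most $m_1$ days with probability at least $1/2$. This is possible because the time spent in earlier blocks is bounded by a constant plus the durations of finitely many detours.

*The policy $\pi_*$.* Let $\pi_*$ use action 1 exactly when it has just come from a chance state. In a block after the initial one, it reaches stage $j$ with probability $\varepsilon_1\cdots\varepsilon_{j-1}$. For $j<K$ it enters $D'(m_j)$ only after the idle stretch. That detour therefore lowers $v_T$ by at most
$$\varepsilon_1\cdots\varepsilon_{j-1}\exp\Big(-\frac{u_j^2m_j}{2T}-\frac T{m_j}\Big)\le\varepsilon_1\cdots\varepsilon_{j-1}\,e^{-u_j}e^{-T/(2m_j)}.$$
By Lemma 5, for every $j\le K$ the loss at stage $j$, multiplied by $T^\gamma$, is at most
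$$e^{-\sqrt{x_j}}\,(T/m_j)^\gamma e^{-T/(2m_j)}.\tag{16}$$

The $x_j$, taken over all blocks, are at least 1 apart, so $\sum e^{-\sqrt{x_j}}<\infty$. By dominated convergence the sum of (16) over all stages tends to 0 as $T\to\infty$. The finitely many detours of the initial block contribute exponentially little. Under any policy, every detour has a nonpositive expected contribution. Thus
$$\sup_\pi V_\beta(s,\pi)-V_\beta(s,\pi_*)=o(T^{-p})$$
for every $s$, and $\pi_*$ is $p$-discount optimal. Also $v_T(s_0,\pi_*)=o(T^{-\gamma})$.

*Stationary policies.* Let $f$ be randomized stationary, and let $\alpha_j$ be the probability that it leaves a given block through $D'(m_j)$. Then $\sum_j\alpha_j=1$. The choices of $f$ at the decision states are independent of the chance moves and of the time at which the block begins. Hence, with probability at least $\alpha_j\varepsilon_j/2$, the detour $D'(m_j)$ is entered after at most $m_j+2\le2m_j$ days. At $T=m_j$ we have $\beta^{2m_j}\ge1/16$, so
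$$v_{m_j}(s_0,f)\le-\frac{\alpha_j\varepsilon_j}{32e}.\tag{17}$$
If $f$ is nonrandomized, then in each block some $\alpha_j$ equals 1. Since $\varepsilon_j=(16\gamma)^{-2\gamma}\eta_p(m_j)$, Theorem 2(b) follows. ∎

**Remark 3.** In each block $\sum_jx_j^{-2}<1$, so some $\alpha_j\ge x_j^{-2}$. By (17), a randomized stationary policy loses at least a constant times $\eta_p(T)/(\log T)^2$ along a sequence of horizons. We do not determine the exact order for randomized stationary policies.

**Example 3.** Repeat Example 2, using $\gamma=l+1$ in the $l$th block. Take $m_1$ in that block so large that, in addition, $\varepsilon_jx_j^{-2}\ge m_j^{-1/l}$ at all of its stages.

Fix $p>0$. The bound (16), with $p+1$ in place of $\gamma$, holds in every block with $l\ge p$. The other blocks contribute exponentially little. So $\pi_*$ is $p$-discount optimal for every $p$, and $v_T(s_0,\pi_*)$ decays faster than any power of $T$.

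By (17) and Remark 3, each randomized stationary $f$ has $v_T(s_0,f)\le-T^{-1/l}/(32e)$ at some scale $T$ of the $l$th block. Therefore
$$\liminf_{T\to\infty}T^p\big(V_\beta(s_0,f)-V_\beta(s_0,\pi_*)\big)=-\infty$$
for every $p>-1$. This proves Theorem 3. ∎

## 6. Proofs

It remains to prove Lemmas 1 to 5.

**Proof of Lemma 1.** Write $W_\beta(s)=V_\beta(s,\pi_*)$. Let $\mathcal K(s)$ be the set of policies $\pi$ for which
$$Q_\pi(T)=\big(V_\beta(s,\pi)-W_\beta(s)\big)/\omega(T)$$
is bounded on $T\ge1$. By hypothesis $Q_\pi$ is bounded above for every $\pi$. Also $|Q_\pi(T)|\le2T/\omega(T)$, so membership depends only on a lower bound for large $T$. Clearly $\pi_*\in\mathcal K(s)$.

Let $A(s)$ be the set of actions $a$ such that some member of $\mathcal K(s)$ begins with $a$ with probability 1. Put
$$U_\beta(s)=\sup_{\pi\in\mathcal K(s)}V_\beta(s,\pi).$$
We shall use initial lotteries over countably many policies. From a given state, such a lottery is equivalent to the policy that uses the conditional distribution of the action given the history.

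*Property (i).* Let $\pi\in\mathcal K(s)$ begin with $a$ with probability $\alpha>0$, and let $\pi^a$ be $\pi$ conditioned on that choice. Replacing the branch $\pi^a$ by $\pi_*$ gives a policy with return
$$V_\beta(s,\pi)+\alpha\big(W_\beta(s)-V_\beta(s,\pi^a)\big).$$
This is at most $W_\beta(s)+O(\omega(T))$, while $V_\beta(s,\pi)=W_\beta(s)+O(\omega(T))$. Hence $\pi^a\in\mathcal K(s)$ and $a\in A(s)$.

Next let $q(s'\mid s,a)>0$, and let $\pi'$ be the continuation of $\pi^a$ from $s'$ on day 2. Replacing $\pi'$ by $\pi_*$ changes the return by
$$\beta\,q(s'\mid s,a)\big(W_\beta(s')-V_\beta(s',\pi')\big).$$
The same reasoning gives $\pi'\in\mathcal K(s')$. Induction along histories of positive probability, starting with $\pi_*$, proves (i). It also shows that each $A(s)$ is nonempty.

*Property (iii).* Let $\pi\in\mathcal K(s)$ begin with $a$ with probability 1. Let $S_0$ be a finite set of states $s'$ with $q(s'\mid s,a)>0$. Replace the continuation from each $s'\in S_0$ by an arbitrary member of $\mathcal K(s')$. By the preceding paragraph the return changes by $O(\omega(T))$, so the new policy is in $\mathcal K(s)$. Taking suprema at a fixed $\beta$,
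$$U_\beta(s)\ge i(s,a)+\beta\sum_{s'\in S_0}q(s'\mid s,a)U_\beta(s')-\beta T\sum_{s'\notin S_0}q(s'\mid s,a).$$
Letting $S_0$ exhaust the possible successors gives (iii).

*Property (ii).* The lower bound holds because $\pi_*\in\mathcal K(s)$. Suppose that the upper bound fails at $s$. Then $Q_\pi(T)$ is unbounded above as $\pi$ ranges over $\mathcal K(s)$ and $T$ over $[1,\infty)$. We use a gliding hump argument. Put $\alpha_1=1/2$, and inductively
$$\alpha_k=2^{-k}\min_{j<k}\frac{\omega(t_j)}{2t_j},$$
where $\pi_k\in\mathcal K(s)$ and $t_k\ge1$ are chosen after $\alpha_k$ so that
$$\alpha_kQ_{\pi_k}(t_k)\ge k+\sum_{j<k}\alpha_j\sup_T|Q_{\pi_j}(T)| .$$
Let $\pi$ be the lottery that selects $\pi_k$ with probability $\alpha_k$, and $\pi_*$ with the remaining probability. Then $Q_\pi=\sum_k\alpha_kQ_{\pi_k}$, and
$$Q_\pi(t_k)\ge k-\sum_{j>k}2^{-j}\ge k-1 .$$
So $Q_\pi$ is not bounded above, contrary to the hypothesis. ∎

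**Proof of Lemma 2.** By (6), for $t\ge1$,
$$\varphi(t+1)-\varphi(t)\le2^\gamma\,\frac{\varphi(t)}t\le\frac{\varphi(t)+\varphi(2^\gamma T)}T .\tag{18}$$
For the second inequality, consider separately $t\ge2^\gamma T$ and $t<2^\gamma T$.

Run $f$ from $s$. Put $\tau_0=0$ and $\tau_n=\tau(s_n)$, and define
$$\kappa_n=c_{\tau_n}(s_n,a_n),\qquad Y_n=\varphi(\tau_{n-1}+1)+J_{\tau_{n-1}+1}(s_n).$$
Then $Y_1=1+J_1(s)<\infty$ and $Y_n\ge\Phi(s_n)\ge\varphi(\tau_n)$. Let $E_n$ denote expectation given $s_1,\dots,s_n$. By (7) and (18),
$$\kappa_n+E_nY_{n+1}=\Phi(s_n)+\varphi(\tau_n+1)-\varphi(\tau_n)\le(1+1/T)\,Y_n+\varphi(2^\gamma T)/T .$$
In particular, all these variables are integrable. Since $\beta(1+1/T)\le1$,
$$\beta^n\kappa_n+\beta^nE_nY_{n+1}\le\beta^{n-1}Y_n+\beta^n\varphi(2^\gamma T)/T .$$
Sum over $n<\min(\sigma,N)$, take expectations, and let $N\to\infty$. Fatou's lemma gives
$$E\big[\beta^{\sigma-1}Y_\sigma;\ \sigma<\infty\big]+E\sum_{n<\sigma}\beta^n\kappa_n\le Y_1+\varphi(2^\gamma T)\le C\varphi(T).\tag{19}$$
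On $\{\sigma<\infty\}$ we have $Y_\sigma\ge\varphi(\tau_\sigma)\ge\varphi(H)$. This proves the second inequality in (8). The first holds because $f$ and $f_H$ agree before day $\sigma$.

Now let $T=T_k$. For $n<\sigma$ we have $\tau_n\le H$, so
$$\beta^n\kappa_n\ge w_k\beta^H\,\beta^{n-1}\Delta_\beta(s_n,a_n).$$
On day $\sigma$ the policy $f_H$ starts plan $t=\tau_{\sigma-1}+1\le H+1$, and $Y_\sigma\ge J_t(s_\sigma)$. Keep only the $k$th term of each cost along that plan. This shows that $Y_\sigma$ is at least $w_k\beta^H$ times the conditional expectation, under $f_H$, of $\sum_{n\ge\sigma}\beta^{n-\sigma}\Delta_\beta(s_n,a_n)$. By (4) and (19),
$$0\le w_k\beta^H\big(U_\beta(s)-V_\beta(s,f_H)\big)\le C\varphi(T).$$
For $T\ge2$ we have $\beta^{-H}\le e^{2H/T}$. Combining this with Lemma 1(ii) gives (9). ∎

**Proof of Lemma 3.** We may assume that $T_0>T$. The map $z=(T_0-T/2)/(\zeta-T/2)$ sends the half-plane $\operatorname{Re}\zeta>T/2$, slit along $[T_0,\infty)$, onto the right half-plane slit along $(0,1]$. It sends $T$ to a point $x$ with $1<x<2T_0/T$.

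The further map $z\mapsto\sqrt{z^2-1}$ takes this domain onto the right half-plane. The two sides of the slit go to the segment of the imaginary axis of length 2 centered at 0. From the point $\sqrt{x^2-1}$, that segment subtends the angle $2\arcsin(1/x)\ge2/x$. The harmonic measure $h$ of the slit, seen from $T$, is therefore at least $1/(2x)\ge T/(4T_0)$. The two-constants theorem (Ransford (1995), Section 4.3) gives $|F(T)|\le(\theta B)^hB^{1-h}$, and the lemma follows. ∎

**Proof of Lemma 4.** For fixed $x>0$, the Laguerre polynomials satisfy
$$\sum_{n\ge0}\mathcal L_n(x)\beta^n=\frac{e^{-x\beta/(1-\beta)}}{1-\beta},\qquad|\mathcal L_n(x)|\le e^{x/2},\qquad\lim_n\mathcal L_n(x)=0 .$$
See Szegő (1975), formulas (5.1.9) and (7.21.3) and Theorem 8.22.1.

Take $x=1/m$, and put $b_n=-e^{-x}\mathcal L_n(x)$ and $\rho_n=\max(2^{-n},\sup_{k\ge n}|b_k|)$. Then $\rho_0=1$, and the $\rho_n$ are positive, nonincreasing and tend to 0. The detour has states $0,1,2,\dots$ and is entered at 0. State $n$ pays $b_n/\rho_n$. It leads to $n+1$ with probability $\rho_{n+1}/\rho_n$, and otherwise out of the detour. State $n$ is reached with probability $\rho_n$, so the duration is almost surely finite. The expected normalized return is
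$$(1-\beta)\sum_nb_n\beta^n=-e^{-x/(1-\beta)}=-e^{-T/m}.\qquad∎$$

**Proof of Lemma 5.** Let $\psi(x)=x/\log x$. Take $m_1$ so large that, for $x\ge x_1$, the function $\psi$ is increasing and $5\le2\sqrt x+1\le\psi(x)\le x/2$. Write $y_j=\log z_j$ and $\psi_j=\psi(x_j)$.

As long as $y_j>-\sqrt{x_j}$, define
$$u_j=\lceil y_j+2\sqrt{x_j}\,\rceil,\qquad\text{so that}\qquad2\le\sqrt{x_j}\le u_j\le y_j+\psi_j .$$
Let $K$ be the first index with $y_K\le-\sqrt{x_K}$. Since $y_1>0$, we have $K\ge2$. The required inequalities are immediate, provided that $K$ is finite. Suppose that it is not. The recursion is
$$x_{j+1}=x_j+2\log u_j,\qquad y_{j+1}=y_j+2\gamma\log\frac{u_j}{16\gamma\psi_j}.$$
In particular $x_{j+1}/x_j\ge1+1/\psi_j$, and $x_j\to\infty$.

Assume first that $y_j>\psi_j$ for every $j$. Then $u_j\le2y_j$, and the inequality $\log a\le a$ gives
$$\frac{y_{j+1}}{y_j}\le1+\frac1{4\psi_j}\le\Big(1+\frac1{\psi_j}\Big)^{1/2}\le\Big(\frac{x_{j+1}}{x_j}\Big)^{1/2}.$$
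So $y_j/\sqrt{x_j}$ is bounded, which contradicts $y_j>\psi_j$.

Hence $y_j\le\psi_j$ for some $j$. For such a $j$ we have $u_j\le2\psi_j$, and so $y_{j+1}\le y_j-1\le\psi_{j+1}$. From then on, $y_j$ falls by at least 1 at each step. Meanwhile $u_j\le x_j$, so
$$\sqrt{x_{j+1}}-\sqrt{x_j}\le\frac{\log x_j}{\sqrt{x_j}}\to0 .$$
It follows that $y_j+\sqrt{x_j}\to-\infty$, contrary to $K=\infty$. ∎
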